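# A Sharp Moran Bound for Entropy-Based Spatial Association: Under Continuous Data on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

The ratio of mutual information to entropy has been proposed as a distribution-free and asymmetrical substitute for spatial correlation. Mutual information matrices need not be positive semi-definite, so the spectral theory behind Moran's I and valid covariance models does not apply to this ratio. This paper supplies a replacement for continuous data. For a weight matrix with second eigenvalue λ, the entropy version of Moran's I is at most (1+λ)/2 at fine resolution, and this is sharp. For log-concave data the bound holds at every resolution, with an error independent of the number of locations. We then determine all distance-decay models that are valid on every metric space. We also solve the entropy version of Schoenberg's problem asymptotically. The model exp(−distance^θ) is valid on all N-point spaces up to θ ~ 1/log₂ log N, and for the maximum norm in dimension D up to θ ~ 2/log₂ D. For correlations, the first exponent has order 1/N and the second does not exist when D ≥ 3.

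Keywords: spatial association; entropy; Moran's I; spectral gap; Schoenberg's problem

## 1. Introduction

### *1.1 Statement of Problems*

Yuan (2018) measures the importance of location j to location i by

$$r_{ij}=I_{ij}/H_i ,\tag{1-1}$$

where $I_{ij}$ is the mutual information of the two observations and $H_i$ is the entropy of the first. This is Theil's uncertainty coefficient. It needs neither coordinates nor a weight matrix, and it is asymmetrical when the entropies differ. Differential entropy depends on the unit of measurement and can be negative. We therefore use the entropy of observations recorded at a given resolution, which keeps $r_{ij}$ in [0,1].

To use the matrix $(r_{ij})$ as a spatial tool, one has to know what it can look like. We study two questions.

(a) On a given network, how strongly can neighbors be associated while the region as a whole stays weakly associated?

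(b) Which models $r_{ij}=\psi(\rho_{ij})$ are possible when the distance ρ is abstract, such as a travel time?

For correlations, both are answered by positive definiteness. The table compares those answers with the ones proved here for continuous data at fine resolution.

| | Correlation | Ratio (1-1) |
|---|---|---|
| Largest Moran index when the second eigenvalue is λ | λ | (1+λ)/2 |
| Models ψ valid on every metric space | constants | sup(1−ψ) ≤ 2 inf(1−ψ) |
| Critical θ for $e^{-c\rho^\theta}$ on all N-point spaces | order 1/N | (1+o(1))/log₂ log N |
| Critical θ for the maximum (queen) norm on $\mathbb R^D$ | none if D ≥ 3 | (2+o(1))/log₂ D |

### *1.2 Previous work review*

De Jong, Sprenger & van Veen (1984) identified the extreme values of Moran's I as eigenvalues. Schoenberg (1938) asked when $\exp(-\|h\|_p^\theta)$ is positive definite on $\mathbb R^D$. For $D\ge3$ and $p>2$ it never is (Misiewicz 1989; Koldobsky 1991; Zastavnyi 1992). The exponent of order 1/N for finite metric spaces is due to Deza & Maehara (1990).

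Jakobsen (2014) showed that mutual information matrices can be indefinite, and Robertson (2026) studied which other divergences avoid this. Closest to question (b), Hutter (2025) asked which metrics embed in information distance and embedded finite subsets of $\ell_1$ and of Euclidean space. Hou (2026) continued with complete bipartite graphs, lattices and powers of the distance. We know of no earlier spectral bound for (1-1), and of no determination of its critical exponents.

The proofs borrow several ideas.

- The centering in Lemma 3 is akin to the normalizations of Tyler (1987) and Forster (2002). The log-determinant divergence used there is the one studied by Sra (2016).
- Lemma 4 uses Jordan–Wigner matrices. Constant-rate realizations of arbitrary patterns also appear in secret sharing (Applebaum & Arkis 2018).
- Lemma 7 adapts the barycenter argument of Eskenazis, Mendel & Naor (2019).
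- Corollary 1 uses expanders as in Linial, London & Rabinovich (1995).
- The cosine kernel in the proof of Theorem 3 comes from Kindler, O'Donnell, Rao & Wigderson (2008).

## 2. Bounds and Models

Let $X_i\in\mathbb R^k$, $i=1,\dots,N$, be the observations at one time point. Only their joint law matters, so dependence over time plays no role. Write $[X]_\varepsilon=\lfloor X/\varepsilon\rfloor$, coordinatewise. The letter C denotes absolute constants. The data satisfy either AS.1 or AS.2.

**Assumptions**

**AS.1** Each pair $(X_i,X_j)$ has a log-concave law, possibly degenerate. The resolution ε is arbitrary, $H_i=H([X_i]_\varepsilon)$ and $H_{ij}=H([X_i]_\varepsilon,[X_j]_\varepsilon)$.

**AS.2** $X_i=f_i(Z)$, where Z has a density on $\mathbb R^m$ and $H([X_i]_1)<\infty$. Almost every point has a neighborhood on which all the maps $f_i$ and $(f_i,f_j)$ are $C^1$ and of constant rank. Here $H_i$ and $H_{ij}$ denote the limits, as ε → 0, of the entropies in AS.1 divided by log(1/ε).

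**AS.3** The weight matrix $W=(w_{ij})$ is row-stochastic, and $\pi_iw_{ij}=\pi_jw_{ji}$ for a positive probability vector π. Its second largest eigenvalue is λ < 1.

AS.1 covers all Gaussian fields. The rank condition in AS.2 holds for analytic and semialgebraic transformations. AS.3 covers every row-standardized, connected, symmetric weight matrix. We always assume $H_i>0$.

### *2.1 Construction of the Index*

Put $I_{ij}=H_i+H_j-H_{ij}$ and

$$d_{ij}=2H_{ij}-H_i-H_j=H_i(1-r_{ij})+H_j(1-r_{ji}).\tag{2-1}$$

This is the information distance, and it satisfies the triangle inequality. With $\bar H=\sum_i\pi_iH_i$, define the neighbor association, the overall association and the entropy Moran index by

$$r_W=\sum_{i,j}\frac{\pi_iH_i}{\bar H}\,w_{ij}r_{ij},\qquad \bar r=\sum_{i,j}\frac{\pi_iH_i}{\bar H}\,\pi_jr_{ij},\qquad \mathcal I=\frac{r_W-\bar r}{1-\bar r},$$

the last when $\bar r<1$. Then

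$$\sum_{i,j}\pi_iw_{ij}d_{ij}=2\bar H(1-r_W),\qquad \sum_{i,j}\pi_i\pi_jd_{ij}=2\bar H(1-\bar r).\tag{2-2}$$

So $1-\mathcal I$ is the quotient of these two sums. Replacing $d_{ij}$ by squared differences gives the classical Moran index, whose maximum is λ.

**Lemma 1.** *Under AS.2, let $U_i$ be the row space of the Jacobian of $f_i$ at Z. Then $H_i=E\dim U_i$ and $H_{ij}=E\dim(U_i+U_j)$.*

Thus $d_{ij}=E\,d(U_i,U_j)$, where $d(U,U')=2\dim(U+U')-\dim U-\dim U'$.

### *2.2 Entropy versus Variance*

**Lemma 2.** *If $Y\in\mathbb R^n$ is log-concave with covariance Σ, then $|H(\lfloor Y\rfloor)-\frac12\log\det(I+\Sigma)|\le Cn$.*

For positive definite P and Q, let $e^{l_1},\dots,e^{l_m}$ be the eigenvalues of $Q^{-1}P$, and put

$$\Phi(P,Q)=2\log\det\frac{P+Q}{2}-\log\det P-\log\det Q=\sum_a2\log\cosh\frac{l_a}{2}.\tag{2-3}$$

The next lemma is the main step. It gives every location a hidden Euclidean position. No distance is expanded, and half of the average distance is retained.

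**Lemma 3.** *Let $P_i=I+A_i$, where the $A_i$ are positive semi-definite of rank at most k. For every positive probability vector π there are vectors $u_i$ in a Hilbert space such that*

$$\|u_i-u_j\|^2\le\Phi(P_i,P_j)\quad\text{for all }i,j,\tag{2-4}$$

$$\sum_{i,j}\pi_i\pi_j\Phi(P_i,P_j)\le2\sum_{i,j}\pi_i\pi_j\|u_i-u_j\|^2+44k.\tag{2-5}$$

### *2.3 Spectral Bound*

**Theorem 1.** *Let W satisfy AS.3. Under AS.1,*

$$r_W\le\frac{1+\lambda}{2}+\frac{1-\lambda}{2}\,\bar r+\frac{Ck}{\bar H}.\tag{2-6}$$

*Under AS.2 the last term can be dropped, so that*

$$\mathcal I\le\frac{1+\lambda}{2}.\tag{2-7}$$

*For every λ ∈ (0,1), the constant in (2-7) is best possible, even for Gaussian data.*

An index of 1/2 can therefore occur on a well-connected network with no regional structure (Example 1). An index close to 1 cannot. By (2-7) and Cheeger's inequality, some set of π-measure at most 1/2 sends at most a fraction $2\sqrt{1-\mathcal I}$ of its weight outside itself.

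**Corollary 1.** *Let $K_N$ be the infimum of the K such that every N-point metric ρ admits data under AS.2 and a constant c with $\rho\le c\,d\le K\rho$. Then $K_N$ has order log N.*

### *2.4 Valid Models*

Call a matrix *attainable* if it is a limit of matrices $(r_{ij})$ under AS.2. A function $\psi:(0,\infty)\to[0,1]$ is *valid* on a metric space (V,ρ) if, on every finite subset, the matrix with entries ψ(ρ(x,y)) off the diagonal and 1 on it is attainable.

Suppose that a symmetric matrix r is attainable and that its positive entries form a connected graph. Along an approximating sequence, $H_i/H_j=r_{ji}/r_{ij}\to1$ on the edges of this graph. Hence

$$d_{ij}/(2H_1)\to1-r_{ij}\quad\text{for all }i,j.\tag{2-8}$$

Every homogeneous linear inequality for d thus passes to 1−r.

For the constructions, let $\mathcal K$ be the closure of the set of matrices $c\,(\dim U_i-\dim(U_i\cap U_j))_{i,j}$, where $c\ge0$ and the $U_i$ are subspaces of $\mathbb Q^m$ of equal dimension. Direct sums show that $\mathcal K$ is a closed convex cone. Membership is preserved when locations are duplicated.

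**Lemma 4.** *(i) Every symmetric matrix with zero diagonal and other entries in [1,2] lies in $\mathcal K$. (ii) If $\delta\in\mathcal K$, then $(1-\delta_{ij})_+$ is attainable with Gaussian data. It is also a limit of matrices (1-1) of finitely valued variables.*

**Theorem 2.** *A function ψ is valid on every metric space if and only if*

$$1-\psi(b)\le2\,(1-\psi(a))\quad\text{for all }a,b>0.\tag{2-9}$$

In particular, a model that vanishes at infinity is valid on every space exactly when ψ ≤ 1/2, that is, when its nugget is at least one half.

### *2.5 Critical Exponents*

On a fixed space, models without a nugget can still be valid, provided they are rough enough. Let θ(V) be the supremum of the θ such that $\exp(-ct^\theta)$ is valid on V for all c > 0. Let $\theta_N$ be the infimum of θ(V) over N-point metric spaces.

**Lemma 5.** *Let v be a pseudo-ultrametric on a finite set. Let e ≥ 0 be symmetric and zero on the diagonal, with*

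$$|e(x,y)-e(x',y')|\le\max\{v(x,x'),v(y,y')\}.\tag{2-10}$$

*Then $v+e\in\mathcal K$.*

**Lemma 6.** *Suppose that a finite metric space carries a random ultrametric u ≥ ρ with $P(u(x,y)>s)\le\beta\rho(x,y)/s$ for all x, y and s > 0, where β ≥ 1. Let $\varphi:(0,\infty)\to(0,1]$ be nondecreasing, with $\varphi(t)t^{-\theta}$ nonincreasing for some θ > 0. If $(64\beta)^\theta\le2$, then 1−φ is valid on this space.*

**Lemma 7.** *Let data under AS.2 be indexed by $(\mathbb Z/2R\mathbb Z)^n$. Let x be uniform on this set and let ξ, ξ′ be uniform on $\{0,1\}^n$, all independent. Then*

$$\frac1n\sum_{a=1}^nE\,d_{x,\,x+Re_a}\le2\Big(1+\frac{R}{\sqrt n}\Big)^2E\,d_{x+\xi,\,x+\xi'}.\tag{2-11}$$

**Theorem 3.** *As N → ∞,*

$$\theta_N=\frac{1+o(1)}{\log_2\log N}.\tag{2-12}$$

*For fixed $2<p\le\infty$,*

$$\frac{2}{\log_2D+22}\le\theta(\ell_p^D)\le\frac{1+o(1)}{(\frac12-\frac1p)\log_2D}.\tag{2-13}$$

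*The left inequality holds for every D, and the right one as D → ∞. In particular, $\theta(\ell_\infty^D)\sim2/\log_2D$.*

## 3. Examples

We use the theorem of Friedman (2008) in the following form. For every even Δ ≥ 4 and every large n, there is a Δ-regular graph on n vertices whose random walk has second eigenvalue at most $2/\sqrt\Delta$. We call it a Δ-expander.

### *3.1 Example 1: the bound is attained*

Fix λ ∈ (0,1) and take a Δ-expander with $2/\sqrt\Delta<\lambda$. The proof of Lemma 4 gives Gaussian data with equal entropies, r = 1/2 on the edges and r = 0 on all other pairs of distinct vertices.

Replace each vertex by two locations carrying the same observation. Let W put weight a on the twin and spread the weight 1−a evenly over the locations at adjacent vertices. Choose a so that $a+2(1-a)/\sqrt\Delta=\lambda$.

The eigenvalues of W are −a and a+(1−a)μ, where μ runs over the eigenvalues of the walk on the expander. So the second one is at most λ. Moreover,

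$$r_W=\frac{1+a}{2},\qquad \bar r=\frac{1+\Delta/2}{n}.$$

Letting n → ∞ and then Δ → ∞ gives $\mathcal I\to(1+\lambda)/2$.

### *3.2 Example 2: a distributional assumption is needed*

Let the locations be the elements of $SL_2(\mathbb Z/q\mathbb Z)$, with q prime. Join g to sg, where s is one of the four elementary matrices with off-diagonal entry ±1. By Selberg's theorem, λ stays bounded away from 1 as q → ∞ (see Lubotzky 1994).

Let ω be uniform on $(\mathbb Z/q\mathbb Z)^2$, put $X_g=g\omega/q\in[0,1)^2$, and take ε = 1/m for an integer m. The cell of $X_g$ leaves at most two possible cells for $X_{sg}$. Hence $d_{g,sg}\le2\log2$.

The Fourier coefficient of $(X_g,X_{g'})$ at a fixed nonzero $(\zeta,\zeta')\in\mathbb Z^4$ is the indicator of $g^{\mathrm T}\zeta+g'^{\mathrm T}\zeta'\equiv0 \pmod q$. For independent uniform g, g′ and large q, this event has probability at most $1/(q^2-1)$. So the law of a typical pair converges to the uniform law on the torus, and the average of $d_{gg'}$ tends to 4 log m.

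Therefore $\mathcal I\ge1-\log2/(2\log m)-o(1)$, while k = 2 and $\bar H\to2\log m$. For large m this violates (2-6).

## 4. Conclusion

For continuous data, entropy-based association obeys the spectral bound of correlation up to a factor of two, and this factor is exact. The same factor separates the valid models from the invalid ones and fixes the critical exponents.

Two questions remain open. First, the constants in (2-13) match only for p = ∞. Second, by Lemma 4(ii) the existence parts of Theorems 2 and 3 also hold for categorical data, but the impossibility parts are proved only under AS.2. Example 2 shows that Theorem 1 cannot settle the categorical case.

## Supplementary Materials

**Proof of Lemma 1**

Let f be $f_i$ or $(f_i,f_j)$, and let $Y=f(Z)\in\mathbb R^n$. By the constant rank theorem, almost all of $\mathbb R^m$ splits into countably many Borel sets $E_l$ with two properties. The Jacobian of f has constant rank $q_l$ on $E_l$. Given $Z\in E_l$, the vector Y is a bi-Lipschitz image of a bounded vector with a density in $\mathbb R^{q_l}$.

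Bi-Lipschitz maps change the quantized entropy by O(1). So the theorem of Rényi (1959) on absolutely continuous laws gives

$$H([Y]_\varepsilon\mid Z\in E_l)/\log(1/\varepsilon)\to q_l.$$

Merge all the sets with l > L into one set, of probability $p_L$. Conditioning on the resulting finite partition changes $H([Y]_\varepsilon)$ by at most log(L+1). The merged set contributes at most $H([Y]_1)+p_Ln\log(2+1/\varepsilon)$. Divide by log(1/ε), let ε → 0, and then let L → ∞. ∎

**Proof of Lemma 2**

Let G be an independent standard Gaussian vector. Then Y+G has a log-concave density and covariance I+Σ. We first claim that its differential entropy satisfies

$$h(Y+G)=\tfrac12\log\det(I+\Sigma)+O(n).$$

The upper bound is the Gaussian maximum entropy property. For the lower bound, use $h\ge-\log\sup f$ and the slicing theorem of Klartag & Lehec (2025). In its functional form, that theorem says that a log-concave density f on $\mathbb R^n$ with covariance S satisfies $\sup f\cdot\sqrt{\det S}\le C^n$. (See Bobkov & Madiman 2011 for this use of slicing.)

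With $K=\lfloor Y\rfloor$,

$$H(K)-H(K\mid Y+G)=h(Y+G)-h(Y+G\mid K).$$

The coordinates of $K-\lfloor Y+G\rfloor$ are integers with bounded second moments, so $0\le H(K\mid Y+G)\le Cn$. Also $0<h(G)\le h(Y+G\mid K)\le h(Y-K+G)\le Cn$. ∎

**Proof of Lemma 3**

Write E for averaging over i with weights π, and let $\sigma(x)=e^x/(1+e^x)$.

*Step 1: centering.* By (2-3), the function $Q\mapsto E\,\Phi(P_i,Q)$ has compact sublevel sets in the positive definite cone. At a minimizer its gradient vanishes, so

$$E(P_i+Q)^{-1}=\tfrac12Q^{-1}.$$

Since $P_i\succeq I$, this gives $\frac12Q^{-1}\preceq(I+Q)^{-1}$, and hence $Q\succeq I$.

Put $R_i=Q^{-1/2}P_iQ^{-1/2}$ and $L_i=\log R_i$. The gradient equation becomes

$$E\,\sigma(L_i)=\tfrac12I,\qquad\text{equivalently}\qquad E\tanh(L_i/2)=0.\tag{S-1}$$

The matrix $R_i$ is the sum of $Q^{-1}\preceq I$ and a matrix of rank at most k. So $L_i$ has at most k positive eigenvalues, and (S-1) gives $E\operatorname{tr}|\tanh(L_i/2)|\le2k$. Since $\min(|l|,1)\le2.2\tanh(|l|/2)$,

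$$E\operatorname{tr}\min(|L_i|,1)\le4.4k.\tag{S-2}$$

Define

$$u_i(t)=\sigma(L_i-t)-\sigma(-t)I,\qquad \|u_i\|^2=\int_{\mathbb R}\operatorname{tr}u_i(t)^2\,dt<\infty.$$

*Step 2: proof of (2-4).* Let $F_i=e^t(R_i+e^t)^{-1}=I-\sigma(L_i-t)$, $S=F_i+F_j$ and $T=F_i-F_j=u_j(t)-u_i(t)$. Differentiation gives

$$-\frac{d}{dt}\Phi(R_i+e^t,R_j+e^t)=\operatorname{tr}\big[S-4(F_i^{-1}+F_j^{-1})^{-1}\big]=\operatorname{tr}\,TS^{-1}T,$$

because $4(F_i^{-1}+F_j^{-1})^{-1}=(S+T)S^{-1}(S-T)=S-TS^{-1}T$. Integrating,

$$\Phi(P_i,P_j)=\Phi(R_i,R_j)=\int_{\mathbb R}\operatorname{tr}\,TS^{-1}T\,dt.$$

By (2-3), Φ is unchanged when both arguments are inverted. Inverting $R_i$ and replacing t by −t turns $F_i$ into $I-F_i$. So the same formula holds with 2I−S in place of S. Average the two formulas and use $\frac12(S^{-1}+(2I-S)^{-1})\succeq I$. This gives (2-4).

*Step 3: the variance is large.* Put

$$V=\sum_{i,j}\pi_i\pi_j\|u_i-u_j\|^2=2\int_{\mathbb R}\big[E\operatorname{tr}u_i(t)^2-\operatorname{tr}(Eu_i(t))^2\big]dt.$$

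Fix t ≥ 0 and split $u_i(t)=u_i^+-u_i^-$ into its positive and negative parts. We have $0\preceq u_i^+\preceq\sigma(L_i)$, so $Eu_i^+\preceq\frac12I$ by (S-1). Therefore

$$\operatorname{tr}(Eu_i(t))^2\le\operatorname{tr}(Eu_i^+)^2+\operatorname{tr}(Eu_i^-)^2\le\tfrac12E\operatorname{tr}u_i^++E\operatorname{tr}(u_i^-)^2.$$

So the integrand is at least $E\operatorname{tr}[(u_i^+)^2-\frac12u_i^+]$.

An eigenvalue l > 0 of $L_i$ gives the eigenvalue $g(t)=\sigma(l-t)-\sigma(-t)$ of $u_i^+$. We have

$$\int_0^\infty g=\log\frac{1+e^l}{2}\in[\,l-\min(l,1),\ l\,].$$

Also $g(1-g)\le\sigma'(l-t)+\sigma(-t)$, so $\int_0^\infty g(1-g)\le\min(l,2)$. Hence

$$\int_0^\infty\big(g^2-\tfrac12g\big)=\int_0^\infty\big(\tfrac12g-g(1-g)\big)\ge\tfrac12l-\tfrac52\min(l,1).$$

Replacing $(L_i,t)$ by $(-L_i,-t)$ treats t ≤ 0 and the negative eigenvalues in the same way. With (S-2), we obtain

$$V\ge E\operatorname{tr}|L_i|-22k.\tag{S-3}$$

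*Step 4: proof of (2-5).* Let $B_i=(R_i-I)^+$. Then $\frac12(R_i+R_j)\preceq I+B_i+B_j$, and $\det(I+B_i+B_j)\le\det(I+B_i)\det(I+B_j)$. Since $\log\det(I+B_i)=\operatorname{tr}L_i^+$,

$$\Phi(R_i,R_j)\le2\operatorname{tr}L_i^++2\operatorname{tr}L_j^+-\operatorname{tr}L_i-\operatorname{tr}L_j=\operatorname{tr}|L_i|+\operatorname{tr}|L_j|.$$

Average over i and j and apply (S-3). ∎

**Proof of Theorem 1**

The variational characterization of λ, applied coordinatewise, gives

$$(1-\lambda)\sum\pi_i\pi_j\|u_i-u_j\|^2\le\sum\pi_iw_{ij}\|u_i-u_j\|^2.$$

By Lemma 3 and 1−λ ≤ 2,

$$(1-\lambda)\sum\pi_i\pi_j\Phi(P_i,P_j)\le2\sum\pi_iw_{ij}\Phi(P_i,P_j)+88k.\tag{S-4}$$

Under AS.1, rescale so that ε = 1. Factor the joint covariance as $\operatorname{Cov}(X_i,X_j)=M_iM_j^{\mathrm T}$, where each $M_i$ has k rows, and take $A_i=M_i^{\mathrm T}M_i$. Lemma 2 gives

$$H_i=\tfrac12\log\det P_i+O(k),\qquad H_{ij}=\tfrac12\log\det(I+A_i+A_j)+O(k).$$

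The matrix $A_i+A_j$ has rank at most 2k, so halving it changes the last logarithm by O(k). Thus $d_{ij}=\frac12\Phi(P_i,P_j)+O(k)$. Now (2-6) follows from (S-4) and (2-2).

Under AS.2, fix Z and take $A_i=\tau\Pi_i$, where $\Pi_i$ is the orthogonal projection onto $U_i$. As τ → ∞, we have $\Phi(P_i,P_j)/\log\tau\to d(U_i,U_j)$. Divide (S-4) by log τ, pass to the limit and average over Z. By Lemma 1,

$$(1-\lambda)\sum\pi_i\pi_jd_{ij}\le2\sum\pi_iw_{ij}d_{ij},\tag{S-5}$$

which is (2-7). Sharpness is Example 1. ∎

**Proof of Corollary 1**

On a 16-expander, the average graph distance is at least a constant times log N. So (S-5) forces K to be at least a constant times log N.

Conversely, every N-point metric is within a factor O(log N) of a nonnegative combination of cut metrics (Bourgain 1985). A cut is realized by giving its two sides independent Gaussian variables. Rational combinations are realized by stacking independent copies. ∎

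**Proof of Lemma 4**

(i) By convexity, we may assume that all off-diagonal entries are 1 or 2. Let G be the graph of the pairs with entry 2. On the space with basis $(b_x)_{x\in\{0,1\}^N}$, define

$$J_ib_x=(-1)^{\sum_{j<i,\ ij\in G}x_j}\,b_{x^{(i)}},$$

where $x^{(i)}$ is x with its i-th bit flipped. Then $J_i^2=I$ and $\operatorname{tr}J_i=\operatorname{tr}J_iJ_j=0$ for i ≠ j. The operators $J_i$ and $J_j$ anticommute if $ij\in G$ and commute otherwise.

The space $U_i=\ker(J_i-I)$ has dimension $2^{N-1}$. In the anticommuting case $U_i\cap U_j=0$. In the commuting case its dimension is $\frac14\operatorname{tr}(I+J_i)(I+J_j)=2^{N-2}$. Take $c=2^{2-N}$.

(ii) By approximation and direct sums, we may assume that $s\delta_{ij}=n-\dim(U_i\cap U_j)$, where s is a positive integer and $n=\dim U_i$. After adding a common summand, n ≥ s.

Intersect every $U_i$ with one generic rational subspace of codimension n−s. The new spaces have dimension s, and their pairwise intersections have dimension $s(1-\delta_{ij})_+$. Let $X_i$ be the projection of one standard Gaussian vector onto the real span of the i-th space, and apply Lemma 1.

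For finitely valued variables, reduce bases of these spaces modulo a large prime, which preserves the relevant ranks. Then restrict a uniform random linear functional to each space. ∎

**Proof of Theorem 2**

Assume (2-9) and put c = inf(1−ψ). The off-diagonal values of 1−ψ(ρ) lie in [c,2c], so Lemma 4 shows that ψ is valid.

Conversely, let ψ be valid on every space. We may assume ψ(a) > 0, since otherwise (2-9) is trivial.

If b ≤ a, take a triangle with sides a, a, b. Then (2-8) and the triangle inequality give (2-9).

If b > a, take a Δ-expander on N vertices with graph distance $\rho_G$, and use the metric $\min(a\rho_G,b)$. Its edges have length a. As N → ∞, all but a vanishing fraction of pairs are at distance b. By (S-5) and (2-8),

$$(1-2/\sqrt\Delta)(1-\psi(b))\le2(1-\psi(a)).$$

Let Δ → ∞. ∎

**Proof of Lemma 5**

We induct on the number of positive values of v. If there are none, then e = 0. Otherwise let t be the smallest one. For pairs z = (x,y) and z′ = (x′,y′), let $\bar v(z,z')$ be the right side of (2-10). Define

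$$v'=(v-t)_+,\qquad e'(z)=\max_{z'}\big(e(z')-t-(\bar v(z,z')-t)_+\big)_+.$$

Taking z′ = z gives e′ ≥ e−t, and (2-10) gives e′ ≤ e. The function e′ is symmetric and nonnegative. It is 1-Lipschitz for the pseudo-metric $(\bar v-t)_+$, being a maximum of such functions. So (v′,e′) satisfies the hypotheses with one value fewer, and $v'+e'\in\mathcal K$.

The remainder (v−v′)+(e−e′) depends only on the classes of the relation v = 0. It vanishes within a class and lies in [t,2t] between different classes. It is in $\mathcal K$ by Lemma 4(i). ∎

**Proof of Lemma 6**

Put φ(0) = 0, and note that θ ≤ 1/6. If a variable M ≥ 0 satisfies $P(M>s)\le b/s$ for all s > 0, then

$$E\varphi(M)\le\varphi(b)\,E\max(1,M/b)^\theta\le\frac{\varphi(b)}{1-\theta}\le4^\theta\varphi(b).\tag{S-6}$$

Set $a=(4\beta)^{-\theta}$, so that $2a\ge16^\theta$. Define the nonrandom function

$$e(z)=\varphi(\rho(z))-a\,E\varphi(u(z)),\qquad z=(x,y).$$

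By (S-6) and u ≥ ρ, we have $0\le e\le(1-a)\varphi(\rho)$.

Let z′ = (x′,y′) and $t=\max\{\rho(x,x'),\rho(y,y')\}>0$. We claim that

$$e(z)-e(z')\le a\,\varphi(t).\tag{S-7}$$

If ρ(z) ≤ 3t, the left side is at most $(1-a)3^\theta\varphi(t)$. This is at most aφ(t), because $2a\ge3^\theta\ge1$.

If ρ(z) > 3t, then ρ(z′) > t and ρ(z) ≤ ρ(z′)+2t. Hence

$$\varphi(\rho(z))-\varphi(\rho(z'))\le2\theta\,\frac{t}{\rho(z')}\,\varphi(\rho(z'))\le2\theta\varphi(t).$$

Let $M=\max\{u(x,x'),u(y,y')\}$. The ultrametric inequality gives $u(z')\le\max\{u(z),M\}$, and both u(z) and M are at least t. So

$$\varphi(u(z'))-\varphi(u(z))\le\varphi(M)-\varphi(t).$$

By (S-6) with b = 2βt, we have $E\varphi(M)\le(8\beta)^\theta\varphi(t)$. Altogether,

$$e(z)-e(z')\le(2\theta+2^\theta-a)\varphi(t)\le a\varphi(t),$$

since $2\theta+2^\theta\le2^\theta(1+2\theta)\le16^\theta\le2a$. This proves (S-7).

For every realization of u, the function v = aφ(u) is an ultrametric with v ≥ aφ(ρ). So (S-7) implies (2-10), and $v+e\in\mathcal K$ by Lemma 5. Its expectation is exactly φ(ρ), which therefore lies in $\mathcal K$. Apply Lemma 4(ii). ∎

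**Proof of Lemma 7**

By Lemma 1, it suffices to treat fixed subspaces $U_x$.

In the notation of (2-3), give the positive definite matrices the distance $\operatorname{dist}(P,Q)=(\sum_al_a^2)^{1/2}$. They form a complete CAT(0) space (Bhatia 2007, Chapter 6). So a finitely valued random point Y has a barycenter B with

$$E\operatorname{dist}^2(Q,Y)\ge\operatorname{dist}^2(Q,B)+E\operatorname{dist}^2(B,Y)\quad\text{for all }Q\tag{S-8}$$

(Sturm 2003).

Let $P_x=I+\tau\Pi_x$, with $\Pi_x$ the orthogonal projection onto $U_x$. Given x and y, choose a basis in which $U_x^\perp$ and $U_y^\perp$ are both coordinate subspaces. In this basis, the quadratic forms $P_x$ and $P_y$ are comparable, uniformly in τ ≥ 1, to diagonal forms with entries 1 and τ. These diagonal forms differ in exactly $d(U_x,U_y)$ places. By the minimax principle,

$$\operatorname{dist}^2(P_x,P_y)/\log^2\tau\to d(U_x,U_y).$$

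It is therefore enough to prove (2-11) for $\operatorname{dist}^2$.

Let $B_a(x)$ be the barycenter of $P_{x+\eta}$, with η uniform on $\{0,1\}^a\times\{0\}^{n-a}$. Put $v_a=E\operatorname{dist}^2(B_a(x),P_{x+\eta})$, averaged over x as well, so that $v_0=0$. Apply (S-8) with $Q=B_a(x)$ to the two halves $\eta_a=0$ and $\eta_a=1$. With the triangle inequality, this gives

$$v_a-v_{a-1}\ge\tfrac14E\operatorname{dist}^2\big(B_{a-1}(x),B_{a-1}(x+e_a)\big).$$

Take η uniform on the first a−1 coordinates, and join $P_{x+\eta}$ to $P_{x+\eta+Re_a}$ through the points $B_{a-1}(x+je_a)$, $0\le j\le R$. Since x is uniform, Minkowski's inequality gives

$$\big(E\operatorname{dist}^2(P_x,P_{x+Re_a})\big)^{1/2}\le2\sqrt{v_n}+2R\sqrt{v_a-v_{a-1}}.$$

The quadratic mean of the right side over a is at most $2\sqrt{v_n}\,(1+R/\sqrt n)$. Finally, (S-8) with $Q=P_{x+\xi'}$ gives $2v_n\le E\operatorname{dist}^2(P_{x+\xi},P_{x+\xi'})$. ∎

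**Proof of Theorem 3**

*Lower bounds.* The function $\varphi(t)=1-\exp(-ct^\theta)$ meets the conditions on φ in Lemma 6. Every N-point metric has a random ultrametric u ≥ ρ with $Eu\le C\rho\log N$ (Fakcharoenphol, Rao & Talwar 2004). Markov's inequality gives β = C log N, so $\theta_N\ge1/(\log_2\log N+O(1))$.

For a finite subset of $\ell_p^D$, use the probability density

$$\kappa(z)=\prod_{a=1}^D2\cos^2(\pi z_a)\quad\text{on }[-\tfrac12,\tfrac12]^D.$$

The derivative of $\sqrt\kappa$ in direction h has $L^2$ norm $\pi\|h\|_2$. By the Cauchy–Schwarz inequality, $\|\kappa(\cdot-x)-\kappa(\cdot-y)\|_1\le2\pi\|x-y\|_2$.

Throw points into $\mathbb R^D\times\mathbb R_+$ according to a Poisson process in time. Label x by the first point that falls under the graph of κ(·−x). Points with equal labels are within $\ell_p$-distance $D^{1/p}$. The labels of x and y differ with probability at most

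$$2\pi\|x-y\|_2\le2\pi D^{1/2-1/p}\|x-y\|_p.$$

Rescaling gives, for each integer j, a random partition whose cells have diameter at most $2^j$ and which separates x and y with probability at most $2\pi\sqrt D\,\rho(x,y)2^{-j}$.

For x ≠ y, let u(x,y) be twice the largest $2^j$ at which they are separated. This is an ultrametric with u ≥ ρ, and a union bound gives $\beta=8\pi\sqrt D$. Since $512\pi<2^{11}$, Lemma 6 gives the left side of (2-13).

*Upper bounds.* Suppose that $\exp(-ct^\theta)$ is valid for all c. By (2-8), after dividing by c and letting c → 0, inequalities (S-5) and (2-11) hold with $\rho^\theta$ in place of d.

In a Δ-expander on N vertices, all but a fraction $2N^{-1/2}$ of the pairs are at distance at least $R=\lfloor\log N/(2\log\Delta)\rfloor$. So (S-5) gives

$$(1-2/\sqrt\Delta)(1-2N^{-1/2})R^\theta\le2.$$

Take logarithms, let N → ∞, and then let Δ → ∞. This completes (2-12).

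For $\ell_p^D$, put $n=\lfloor D/2\rfloor$ and $R=\lfloor\sqrt n/\log n\rfloor$. Place the location $x\in(\mathbb Z/2R\mathbb Z)^n$ at

$$\big(\cos(\pi x_a/R),\ \sin(\pi x_a/R)\big)_{a\le n}\in\mathbb R^{2n}.$$

The locations x and $x+Re_a$ are at distance at least 1. The locations x+ξ and x+ξ′ are at distance at most $\pi n^{1/p}/R$. By (2-11),

$$\Big(\frac{R}{\pi n^{1/p}}\Big)^\theta\le2\Big(1+\frac1{\log n}\Big)^2,$$

which gives the right side of (2-13). ∎
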